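\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}

\title{\bf A short proof of the sharp oracle inequality\\
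for the computerized tomography model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourdrinier and Pergamenshchikov gave a sharp non asymptotic oracle inequality
for recovering an image from noisy values of its Radon transform, when the noise
has only four moments. We prove this inequality by a short argument, which rests
on Bessel's inequality and on the variance of one quadratic polynomial in the
noise. The leading coefficient is unchanged, the constant in the remainder is
explicit, and the condition on the number of observations per direction is
removed. The inequality for the robust risk follows.
\end{abstract}

\section{Introduction}\label{sec:In}

Let $S\in L_2(\bbr^d)$ be an unknown real function which vanishes for
$|x|\ge x_*$. Its Radon transform is
$R(S)(\nu,s)=\int_{\nu^\perp}S(s\nu+y)\,dy$, where $|\nu|=1$ and $s\in\bbr$.
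In the tomography model (see \cite{Na}) one observes
\begin{equation}\label{model}
 y(\nu,s)=R(S)(\nu,s)+\xi(\nu,s)
\end{equation}
at $n$ distinct design points $(\nu,s)$. The $n$ errors, also written
$\xi_1,\dots,\xi_n$, are i.i.d.\ with an unknown law $\p$ such that
\[
 \E\,\xi_1=0,\qquad \sigma=\E\,\xi_1^2>0,\qquad \mu=\E\,\xi_1^4<\infty .
\]
The quadratic risk of an estimator $\wh S$, and its robust risk over a family
$\cP_n$ of such laws, are
\[
 \cR_\p(\wh S,S)=\E\int_{[-x_*,x_*]^d}|\wh S(x)-S(x)|^2\,dx,\qquad
 \cR^*_n(\wh S,S)=\sup_{\p\in\cP_n}\cR_\p(\wh S,S).
\]
A model selection procedure uses the data to choose one member of a family of
estimators. An oracle inequality bounds its risk by a multiple of the smallest
risk in the family plus a remainder. It is called sharp if the multiple can be
taken arbitrarily close to one.

Selection by a penalized criterion goes back to Akaike \cite{Ak} and Mallows
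\cite{Ma}, and a general non asymptotic theory is in Barron, Birg\'e and Massart
\cite{BBM}. Li \cite{Li} proved the asymptotic optimality of Mallows' rule under
moment conditions. For Gaussian noise, sharp inequalities were obtained by Kneip
\cite{Kn} and by Cavalier, Golubev, Picard and Tsybakov \cite{CGPT}; see also
Bellec and Zhang \cite{BZ} and Cauchois, Ali and Duchi \cite{CAD}. Galtchouk and
Pergamenshchikov \cite{GP} developed a method which needs only four moments.
Fourdrinier and Pergamenshchikov applied it to the model \eqref{model}, and their
result \cite[Theorem 3.1]{FP} is the subject of this paper.

Much of the work in the existing proofs goes into passing between random and
deterministic measures of error. The arguments of \cite{Li,CGPT,CAD} control the
risk function at the selected index and then return to the loss; in \cite{CAD}
this is done by peeling. In \cite{GP,FP} the linear noise term is bounded by a
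norm of the filtered signal, which must then be compared with its empirical
version. The quadratic noise term is absorbed separately by an extra penalty.
In \cite{FP} this requires four normalized maxima over the family, the exact
covariances of the empirical Fourier coefficients, and a lower bound for their
variances.

We avoid these steps by subtracting a small multiple of the \emph{random loss}
from the whole noise term before estimating anything. For each candidate the
difference is a quadratic polynomial in the noise. Its mean is at most a negative
multiple of the candidate's risk, and its variance is at most a multiple of the
same risk. The risk therefore cancels in the bound for the expected positive
part, and it remains to sum over the candidates. The geometry of the model enters
only through Bessel's inequality for a step function.

The tools are classical. Shifting a process by a multiple of a squared distance
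is a known device; see Baraud \cite{Ba}, Wegkamp \cite{We} and the offset
processes of Liang, Rakhlin and Sridharan \cite{LRS}. Peng \cite[Theorem 1]{Pe}
uses it under four moments for Mallows averaging of projection estimators, with a
remainder quadratic in the number of candidates. Bounding moments of linear and
quadratic forms \cite{Wh} in terms of the risk is the idea of \cite{Li}. Our
contribution is the arrangement described above, in which one variance bound
suffices.

Section \ref{sec:Mo} recalls the procedure and Section \ref{sec:Mr} states the
results. Section \ref{sec:Pm} establishes two properties of the noise, and
Section \ref{sec:Pr} contains the proofs. The main theorem is proved entirely in
Sections \ref{sec:Pm} and \ref{sec:Pr1}. The Appendix serves only for the
estimation of $\sigma$.

\section{Model selection}\label{sec:Mo}

The procedure below is that of \cite{FP}. Put $\kappa=(2x_*)^{-d/2}$. The
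functions $\Phi_j(x)=\kappa\,e^{-i\pi j\cdot x/x_*}$, $j\in\bbz^d$, form an
orthonormal basis of $L_2([-x_*,x_*]^d)$. Let $\nu_j=j/|j|$ for $j\ne0$ and
$\nu_0=(1,0,\dots,0)$. Let $\nu_j^*$ be the smallest nonzero absolute value of a
coordinate of $\nu_j$, and set
\begin{equation}\label{Lj}
 \beta_j=\pi|j|/x_*,\qquad L_j=(1+[1/\nu_j^*])\,\nu_j^*x_*\in[x_*,2x_*],
\end{equation}
where $[\cdot]$ is the integer part. By Fubini's theorem the Fourier coefficients
of $S$ are
\begin{equation}\label{theta}
 \theta_j=\int S\,\overline{\Phi}_j\,dx
 =\kappa\int_{-L_j}^{L_j}R(S)(\nu_j,s)\,e^{i\beta_js}\,ds .
\end{equation}

Fix integers $m,q\ge1$, and let $\cS=\{-m,\dots,m\}^d$ and
$s_{j,l}=-L_j+2L_jl/q$. The design points are $(\nu_j,s_{j,l})$ for $j\in\cS$ and
$1\le l\le q$. Indices with the same direction share their design points, and
hence their errors. For a vector $z\in\bbr^n$ indexed by the design points, define
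\begin{equation}\label{A}
 (Az)_j=\kappa\sum_{l=1}^q z(\nu_j,s_{j,l})
 \int_{s_{j,l-1}}^{s_{j,l}}e^{i\beta_js}\,ds,\qquad j\in\cS .
\end{equation}
The coefficients \eqref{theta} are estimated by $\wh\theta=Ay$. Thus
\begin{equation}\label{seq}
 \wh\theta_j=\theta_j+b_j+\ve_j,\quad j\in\cS,\qquad \ve=A\xi,
\end{equation}
where $b_j=\E\,\wh\theta_j-\theta_j$ is the non random discretization error.
With $\sinc t=(\sin t)/t$, each integral in \eqref{A} has modulus
$(2L_j/q)\,|\sinc(\beta_jL_j/q)|$. Hence
\[
 \E|\ve_j|^2=\sigma w_j,\qquad w_j=\kappa^2\varpi_j/q,\qquad
 \varpi_j=4L_j^2\sinc^2(\beta_jL_j/q).
\]

Let $\Lambda$ be any nonempty finite subset of $[0,1]^{\cS}$, and let $\wh\sigma$
be any estimator of $\sigma$. To each $\lambda\in\Lambda$ corresponds the estimator
$\wh S_\lambda=\sum_{j\in\cS}\lambda_j\wh\theta_j\Phi_j$ and, for a given
$\delta>0$, the cost
\begin{equation}\label{J}
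 J(\lambda)=\sum_{j\in\cS}\lambda_j^2|\wh\theta_j|^2
 -2\sum_{j\in\cS}\lambda_j\bigl(|\wh\theta_j|^2-\wh\sigma w_j\bigr)
 +\delta\,\wh\sigma\sum_{j\in\cS}\lambda_j^2w_j .
\end{equation}
The selected estimator is $\wh S_*=\wh S_{\wh\lambda}$, where $\wh\lambda$ is a
measurable minimizer of $J$ over $\Lambda$.

\begin{remark}
We have fixed three points of notation in \cite{FP}. We specify $\nu_0$, we put
the complex conjugate in \eqref{theta}, and we include the factor $\kappa$ in
$\wh\theta_j$, and so $\kappa^2$ in $w_j$. This factor is omitted in formula (2.7)
of \cite{FP}, although the decomposition (2.8) there requires it. Our proof of
Theorem \ref{Th} starts from \eqref{seq} and works for any non random $b$ and any
$\kappa>0$. With $\kappa=1$ it therefore also covers that decomposition and the
cost function as printed in \cite{FP}.
\end{remark}

\section{Main results}\label{sec:Mr}

The remainder is expressed through $\iota=\operatorname{card}\Lambda$ and
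\begin{gather*}
 |\Lambda|_*=\max_{\lambda\in\Lambda}\sum_{j\in\cS}
 \bigl(\lambda_j\varpi_j+\mathbf 1_{\{\lambda_j\ne0\}}\bigr),\qquad
 \wt b=q^2\max_{j\in\cS}|b_j|^2,\\
 \Psi_\p=(1+\sigma+1/\sigma)\,\mu\,\iota .
\end{gather*}

\begin{theorem}\label{Th}
Let $\upsilon=\max(32\kappa^2x_*^2,\,8,\,\kappa^2)$. For all $d,m,q\ge1$, all
$0<\delta<1/8$ and every noise law $\p$ as above,
\begin{equation}\label{OI}
 \cR_\p(\wh S_*,S)\le\frac{1+2\delta}{1-4\delta}
 \min_{\lambda\in\Lambda}\cR_\p(\wh S_\lambda,S)
 +\upsilon\,
 \frac{\Psi_\p+|\Lambda|_*\bigl(\E|\wh\sigma-\sigma|+\wt b/q\bigr)}{q\delta}.
\end{equation}
\end{theorem}

This is \cite[Theorem 3.1]{FP} without its hypothesis $q\ge2dm+2$. When $\sigma$
is known, the choice $\wh\sigma=\sigma$ gives \cite[Corollary 3.2]{FP}. For unknown
$\sigma$, the estimator proposed in \cite{FP} is
\begin{equation}\label{sig}
 \wh\sigma=\frac1V\sum_{j\in\cT}|\wh\theta_j|^2,\qquad V=\sum_{j\in\cT}w_j,\qquad
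 \cT=\{[\sqrt m]+1,\dots,m\}^d .
\end{equation}
The next bound implies \cite[Proposition 3.3]{FP}. From now on $C$ denotes
positive constants which depend only on $d$ and $x_*$.

\begin{proposition}\label{Pr:sig}
Suppose that $S$ is Lipschitz with constant $r$ and has a continuous mixed
derivative $\partial_1\cdots\partial_dS$, with squared $L_2$ norm $\tau$. If
$m\ge4$ and $m^d\le q\le q_*m^d$, then the estimator \eqref{sig} satisfies
\[
 \E|\wh\sigma-\sigma|\le
 C\Bigl(\frac{q_*(r^2+\tau)}{m^d}+\frac{\sqrt\mu}{m^{d/2}}\Bigr).
\]
\end{proposition}

We insert this in \eqref{OI}, using $\sqrt\mu\le\mu/\sigma\le\Psi_\p$ and the bound
$\wt b\le Cr^2$ of Lemma \ref{Le}. The supremum over $\p$ then gives the following.

\begin{corollary}\label{Co}
Under the conditions of Proposition \ref{Pr:sig}, for $0<\delta<1/8$ and any
family $\cP_n$,
\[
 \cR^*_n(\wh S_*,S)\le\frac{1+2\delta}{1-4\delta}
 \min_{\lambda\in\Lambda}\cR^*_n(\wh S_\lambda,S)
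 +Cq_*\frac{\Psi_n^*\,(1+r^2+\tau)}{q\delta},
\]
where $\Psi_n^*=(1+\sup_{\p\in\cP_n}\Psi_\p)(1+|\Lambda|_*m^{-d/2})$.
\end{corollary}

\begin{remark}
Call a sequence slow if it is $o(n^a)$ for every $a>0$. In \cite{FP} the family
$\cP_n$ is given by $\varsigma_*\le\sigma\le\varsigma^*$ and
$\mu\le\varsigma_1^*$, where $1/\varsigma_*$, $\varsigma^*$ and $\varsigma_1^*$ are
slow. The Pinsker family used there has at most $k^*\epsilon_n^{-2}$ members, with
$k^*$ and $1/\epsilon_n$ slow. Its weights vanish unless
\[
 \max_l|j_l|\le1+|\ln(m/\varsigma^*)|+\sqrt{m/(\varsigma^*\epsilon_n)} .
\]
Since $\varpi_j\le16x_*^2$, both factors of $\Psi_n^*$ are then slow, and we
recover the robust inequality \cite[Theorem 3.5]{FP}.

For $\cP_n=\{\p\}$ and $|\Lambda|_*\le m^{d/2}$ we get \cite[Theorem 3.4]{FP} with
$1+\Psi_\p$ in place of $\Psi_\p$. This is also the form which results from
combining Theorem 3.1 and Proposition 3.3 of \cite{FP}. As
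$\Psi_\p\ge\sigma\ge\varsigma_*$, the added $1$ can be dropped if the constant is
allowed to depend on $\varsigma_*$.
\end{remark}

\section{Properties of the regression model}\label{sec:Pm}

Sequences indexed by $\cS$ are extended by zero to $\bbz^d$, and products of
sequences are taken coordinatewise. We regard the complex space $\ell_2(\bbz^d)$
as a real Hilbert space, with
$\ip{f}{g}=\operatorname{Re}\sum_jf_j\overline g_j$ and norm $\|\cdot\|$. Set
\[
 \gamma=16\kappa^2x_*^2/q,\qquad K=\gamma\mu/\sigma .
\]
Note that $\gamma\sigma\le K$, because $\sigma^2\le\mu$.

\begin{proposition}\label{Pr:A}
For every $z\in\bbr^n$ we have $\|Az\|^2\le\gamma|z|^2$.
\end{proposition}

\begin{proof}
Consider the indices $j\in\cS$ with a given direction $\nu$. They have the same
$L_j=L$ and the same points $s_{j,l}=s_l$. For these indices
$(Az)_j=\kappa\int_{-L}^Lf(s)e^{i\beta_js}ds$, where $f$ is the step function equal
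to $z(\nu,s_l)$ on $(s_{l-1},s_l]$. Since $\nu_j^*|j|$ is the absolute value of a
coordinate of $j$, the numbers $\beta_jL/\pi$ are distinct integers by \eqref{Lj}.
The functions $e^{i\beta_js}$ are thus orthogonal on $[-L,L]$, and Bessel's
inequality gives
\[
 \sum_{j:\,\nu_j=\nu}|(Az)_j|^2\le2L\kappa^2\int_{-L}^Lf^2(s)\,ds
 =\frac{4L^2\kappa^2}{q}\sum_{l=1}^qz^2(\nu,s_l).
\]
Now use $L\le2x_*$ and sum over the directions.
\end{proof}

\begin{proposition}\label{Pr:V}
For a non random $g\in\ell_2(\bbz^d)$ and a non random real sequence $c$,
\[
 \Var\ip{g}{\ve}\le\gamma\sigma\|g\|^2\le K\|g\|^2,\qquad
 \Var\ip{c\ve}{\ve}\le2K\,\E\|c\ve\|^2 .
\]
\end{proposition}

\begin{proof}
Write $\ve=\sum_{k=1}^n\xi_kh_k$, where the $h_k$ are the columns of $A$. An
operator and its adjoint have the same norm, so Proposition \ref{Pr:A} yields
\begin{equation}\label{adj}
 \sum_l\ip{g}{h_l}^2\le\gamma\|g\|^2 .
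\end{equation}
Multiplying by $\sigma$ gives the first bound. Next,
$\ip{c\ve}{\ve}=\sum_{k,l}B_{kl}\xi_k\xi_l$ with the symmetric matrix
$B_{kl}=\ip{ch_k}{h_l}$. The products $\xi_k\xi_l$, $k\le l$, are uncorrelated and
have variances at most $\mu$. Hence, by \eqref{adj} with $g=ch_k$,
\[
 \Var\ip{c\ve}{\ve}\le2\mu\sum_{k,l}B_{kl}^2\le2\mu\gamma\sum_k\|ch_k\|^2
 =2K\,\E\|c\ve\|^2 .\qedhere
\]
\end{proof}

\section{Proofs}\label{sec:Pr}

\subsection{Proof of Theorem \ref{Th}}\label{sec:Pr1}

Put $\Delta_\lambda=\lambda\wh\theta-\theta$. By Parseval's identity the loss of
$\wh S_\lambda$ is $\|\Delta_\lambda\|^2$. Let $\cR_\lambda=\E\|\Delta_\lambda\|^2$,
and let $\lambda^0\in\Lambda$ minimize $\cR_\lambda$. Define
\begin{gather*}
 D(\lambda)=\sum_{j\in\cS}(2\lambda_j+\delta\lambda_j^2)w_j,\qquad
 W(\lambda)=2\ip{\Delta_\lambda}{\ve}-\sigma D(\lambda),\\
 X(\lambda)=W(\lambda)-3\delta\|\Delta_\lambda\|^2 .
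\end{gather*}
Writing $x_+=\max(x,0)$, we first show that for each fixed $\lambda\in\Lambda$
\begin{equation}\label{key}
 \E\,X(\lambda)_+\le K/\delta .
\end{equation}
We have $\Delta_\lambda=u+\lambda\ve$ with $u$ non random. Therefore
\begin{equation}\label{mean}
 \cR_\lambda=\|u\|^2+\E\|\lambda\ve\|^2,\qquad
 \E\,W(\lambda)=-\delta\,\E\|\lambda\ve\|^2\in[-\delta\cR_\lambda,0],
\end{equation}
and so $\E X(\lambda)\le-3\delta\cR_\lambda$. Up to a non random term, $X(\lambda)$
equals
\[
 2\ip{(1-3\delta\lambda)u}{\ve}+\ip{(2-3\delta\lambda)\lambda\ve}{\ve}.
\]
Proposition \ref{Pr:V} and the Cauchy--Schwarz inequality thus give
\[
 \Var X(\lambda)\le K\Bigl(2\|u\|+\sqrt{8\,\E\|\lambda\ve\|^2}\Bigr)^2
 \le12K\cR_\lambda .
\]
If $\cR_\lambda=0$, then $X(\lambda)=0$ almost surely. Otherwise \eqref{key} follows
from the inequality $(x-a)_+\le x^2/(4a)$, applied with
$x=X(\lambda)-\E X(\lambda)$ and $a=3\delta\cR_\lambda$.

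Now we compare $\wh\lambda$ with $\lambda^0$. By \eqref{seq} and \eqref{J},
\[
 \|\Delta_\lambda\|^2
 =J(\lambda)+\|\theta\|^2+2\ip{\lambda\wh\theta}{b+\ve}-\wh\sigma D(\lambda).
\]
Set $v=\Delta_{\wh\lambda}-\Delta_{\lambda^0}=(\wh\lambda-\lambda^0)\wh\theta$.
Since $J(\wh\lambda)\le J(\lambda^0)$ and
$0\le D\le3\kappa^2|\Lambda|_*/q$ on $\Lambda$, we obtain
\[
 \|\Delta_{\wh\lambda}\|^2-\|\Delta_{\lambda^0}\|^2
 \le W(\wh\lambda)-W(\lambda^0)+2\ip{v}{b}
 +\frac{3\kappa^2|\Lambda|_*}{q}\,|\wh\sigma-\sigma| .
\]
The sequence $v$ has at most $2|\Lambda|_*$ nonzero coordinates, so
\[
 2\ip{v}{b}\le\frac\delta2\|v\|^2+\frac2\delta\sum_{j:\,v_j\ne0}|b_j|^2
 \le\delta\|\Delta_{\wh\lambda}\|^2+\delta\|\Delta_{\lambda^0}\|^2
 +\frac{4|\Lambda|_*\wt b}{q^2\delta}.
\]
Also
$W(\wh\lambda)\le3\delta\|\Delta_{\wh\lambda}\|^2+\sum_{\lambda\in\Lambda}X(\lambda)_+$.
We move the terms in $\|\Delta_{\wh\lambda}\|^2$ to the left and take expectations.
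By \eqref{key} and \eqref{mean},
\[
 (1-4\delta)\,\cR_\p(\wh S_*,S)\le(1+2\delta)\,\cR_{\lambda^0}
 +\frac{\iota K}{\delta}+\frac{4|\Lambda|_*\wt b}{q^2\delta}
 +\frac{3\kappa^2|\Lambda|_*}{q}\,\E|\wh\sigma-\sigma| .
\]
As $\iota K\le16\kappa^2x_*^2\Psi_\p/q$ and $\delta<1/8$, this proves \eqref{OI}.
\qed

\begin{remark}
The extra penalty in \eqref{J} was not used to absorb anything. If its coefficient
$\delta$ is replaced by any number in $[0,\delta]$, both in $J$ and in $D$, then
still $\E\,W(\lambda)\in[-\delta\cR_\lambda,0]$, and \eqref{OI} holds by the same
proof. In particular it holds for Mallows' criterion.
\end{remark}

\subsection{Proof of Proposition \ref{Pr:sig}}

Let $\chi$ be the indicator of $\cT$ and put $g=\chi(\theta+b)$. Then
$\E\|\chi\ve\|^2=\sigma V$ and
\[
 V(\wh\sigma-\sigma)=\|g\|^2+2\ip{g}{\ve}+\bigl(\ip{\chi\ve}{\ve}-\sigma V\bigr).
\]
The last two terms are centered. By Proposition \ref{Pr:V} their standard
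deviations are at most $2\sqrt{\gamma\sigma}\,\|g\|\le\|g\|^2+\gamma\sigma$ and
$\sqrt{2\mu\gamma V}$ respectively. Hence
\[
 \E|\wh\sigma-\sigma|\le\frac{2\|g\|^2}{V}+\frac{\sigma\gamma}{V}
 +\sqrt{\frac{2\mu\gamma}{V}} .
\]
Lemma \ref{Le} and the bounds $m^d\le q\le q_*m^d$ give
\[
 \|g\|^2\le C(r^2+\tau)m^{-d},\qquad 1/V\le Cq_*,\qquad \gamma/V\le Cm^{-d}.
\]
Since $\sigma\le\sqrt\mu$, the proposition follows. \qed

\appendix
\section{Appendix}

\begin{lemma}\label{Le}
Under the conditions of Proposition \ref{Pr:sig},
\[
 \wt b\le Cr^2,\qquad \sum_{j\in\cT}|\theta_j|^2\le C\tau m^{-d},\qquad
 \sum_{j\in\cT}\varpi_j\ge m^d/C .
\]
\end{lemma}

\begin{proof}
For the first two bounds we argue as in the appendix of \cite{FP}. The integral
defining $R(S)(\nu,s)$ can be restricted to $|y|\le x_*$, so $R(S)(\nu,\cdot)$ is
Lipschitz with constant $(2x_*)^{d-1}r$. Comparing \eqref{theta} with \eqref{A}, we
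get $|b_j|\le\kappa(2x_*)^{d-1}r(2L_j)^2/q\le Cr/q$.

By integration by parts, the $j$th Fourier coefficient of
$\partial_1\cdots\partial_dS$ has modulus
$(\pi/x_*)^d|j_1\cdots j_d|\,|\theta_j|$. On $\cT$ we have
$(j_1\cdots j_d)^2\ge m^d$, so Bessel's inequality gives the second bound.

As $m\ge4$, the set $\cT$ contains all integer points of $(m/2,m]^d$, and there are
at least $(m/2)^d$ of them. If $d\ge2$, then
$\beta_jL_j/q\le2\pi\sqrt d\,m^{1-d}\le\pi/\sqrt2$ on $\cT$. Thus
$\varpi_j\ge4x_*^2\sinc^2(\pi/\sqrt2)>0$, which gives the third bound. If $d=1$,
then $\sum_{j\in\cT}\varpi_j\ge16x_*^2\,mf_m(2\pi m/q)$, where
\[
 f_m(h)=\frac1m\sum_{m/2<j\le m}\sinc^2(hj/m),\qquad 0\le h\le2\pi .
\]
Each $f_m$ is continuous. It is positive because $h/m\le\pi/2$, so that two
consecutive terms cannot both vanish. As $m\to\infty$, $f_m$ converges uniformly to
the positive continuous function $\int_{1/2}^1\sinc^2(ht)\,dt$. Therefore
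$\inf_{m\ge4}\min_hf_m(h)>0$.
\end{proof}

\end{document}
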